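# A Nearly Tight Integrality Gap for Independent Sets of Rectangles under Bag Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing a most profitable set of disjoint axis-parallel rectangles, when the rectangles are grouped into bags and each bag may be used only once. Chakaravarthy et al. (ESA 2014) gave an $O(\log n)$-approximation for this problem and derived from it their algorithm for resource allocation under varying capacity. We determine how far that ratio can be lowered with respect to the natural LP relaxation: the integrality gap is $(\log n)^{2/3\pm o(1)}$. The lower bound is $\Omega((\log n/\log\log n)^{2/3})$. It holds for unit profits, and even if the relaxation contains the exact independent set polytope. The upper bound is $O(\log^{2/3}n\cdot\log\log n)$ and is attained by a randomized polynomial time rounding. To our knowledge, the gap was previously known only to lie between a constant and $O(\log n/\log\log n)$.

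## 1 Introduction

In the unsplittable flow problem on a line with bag constraints (`BagUFP`), jobs compete for a resource whose capacity changes over time, and each job comes with a bag of alternative instances. The hard instances are the large ones, which ask for more than half of the capacity somewhere in their span. These can be represented by rectangles. Chakaravarthy, Choudhury, Gupta, Roy and Sabharwal [7] were thereby led to a bag version of the maximum weight independent set of rectangles problem. They gave a $4\lceil\log 2n\rceil$-approximation for arbitrary rectangles, and this is the source of the logarithm in their ratio for `BagUFP`.

For intervals, bag constraints raise the integrality gap only from one to two. One might therefore expect them to cost a constant factor for rectangles too. We show that they cost a power of $\log n$, and we find the exponent.

**`BagMWISR` - Problem Definition:** The input is a family $\mathcal R$ of $n$ axis-parallel rectangles $R=X_R\times Y_R$ with profits $p(R)\ge0$, together with a partition of $\mathcal R$ into *bags*. A subfamily is *independent* if its members are pairwise disjoint, and *colorful* if it has at most one member in each bag. We seek a colorful independent set of maximum profit, and denote this profit by $\mathrm{Opt}$. The natural relaxation is

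$$
\max\sum_R p(R)x(R)\quad\text{s.t.}\quad \sum_{R\ni z}x(R)\le1\ \ (\forall\text{ points }z),\qquad \sum_{R\in B}x(R)\le 1\ \ (\forall\text{ bags }B),\qquad x\ge0 .
$$

Let $\Gamma(n)$ be the supremum of the ratio between the LP optimum and $\mathrm{Opt}$, over inputs with at most $n$ rectangles. □

*Remark.* Logarithms are to base two, $n\geq 2$, and $[m]=\{0,\dots,m-1\}$. Pairwise intersecting rectangles have a common point, so the LP depends only on the intersection graph, the bags and the profits. On each axis, we can give the projections $2n$ distinct integer endpoints without changing which pairs meet. We therefore treat rectangles as sets of points in an integer grid. For the upper bound, the grid is $[2^D]^2$ with $D=\lceil\log 2n\rceil$, and every side contains at least two points.

**Prior Work:** For intervals with bags, the gap is $2$, by results of Spieksma [13] and Bar-Noy et al. [5].

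For rectangles without bags, Agarwal et al. [1] obtained a logarithmic ratio by divide and conquer. Chan and Har-Peled [9] bounded the gap by $O(\log n/\log\log n)$ using independent sampling, and Chalermsook and Walczak [8] improved this to $O(\log\log n)$. A constant bound has recently been announced by Gajjala, Raman and Ray (see the account in [15]). In the other direction, Ajwani et al. [2] constructed examples with gap $5/2-\epsilon$.

With bags, the $O(\log n)$-approximation of [7] goes through sequentially $\kappa$-independent graphs [3,14]. The work closest to ours is that of Grandoni, Ingala and Uniyal [11]. They extended the rounding of [9] to bags and obtained the ratio $O(\log n/\log\log n)$ for `BagMWISR` and `BagUFP`. We know of no earlier super-constant lower bound on $\Gamma(n)$.

**Our Results:** We establish the following.

- $\Gamma(n)=\Omega((\log n/\log\log n)^{2/3})$. The examples have unit profits, and their fractional solutions are convex combinations of independent sets.
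- $\Gamma(n)=O(\log^{2/3}n\cdot\log\log n)$, by a randomized polynomial time rounding. The same ratio follows for `BagUFP`.
- Neither of the two earlier techniques reaches this bound. Partitioning into sequentially $\kappa$-independent classes can force the parameters $\kappa$ to sum to $\Omega(\log n)$. Sampling the rectangles independently with their LP values can lose a factor of $\Omega(\log n/\log\log n)$.

The first result limits every algorithm for `BagMWISR` whose guarantee is proved against this LP, whether by rounding or by the primal-dual method. It is a statement about the relaxation, and we claim no hardness of approximation. Nor do we claim that our rectangles arise from `BagUFP` inputs.

## 2 Overview

We first explain the exponent informally. Suppose that every bag has $q^2$ rectangles, each of LP value $1/q^2$. Retaining one rectangle per bag and keeping its LP value removes the bag constraints at a cost of $q^2$.

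There is a second option. The members of a bag are either clustered together, or occupy about $q$ or more different positions along one of the axes. In the latter case, a bag has $q$ chances to appear in a random selection of nodes of the divide and conquer tree for that axis. This reduces the usual loss of $\log n$ to $(\log n)/q$. The two losses balance at $q^3=\log n$.

The next lemma, proved in Section 3, shows that this balance is essentially forced.

**Lemma 1 (Gap).** *For every integer $q\ge2$, there is a unit profit input with $q^{q^3+q^2+4}$ rectangles that has an LP solution of value at least $(q^2/2)\,\mathrm{Opt}$. This solution is a convex combination of independent sets.*

Given $n$, take the largest $q$ for which the input has at most $n$ rectangles. Then $q^3\log q=\Theta(\log n)$, and we obtain our main result.

**Theorem 1.** *$\Gamma(n)=\Omega((\log n/\log\log n)^{2/3})$. The bound holds for unit profits, and remains true if $x$ is required to lie in the convex hull of the independent sets.*

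We turn to the upper bound. Fix an LP solution $x$, and put
$$q=\lceil D^{1/3}\rceil,\qquad \tau=1/q^2 .$$
The *mass* of a family $\mathcal A$ is $x(\mathcal A)=\sum_{R\in\mathcal A}x(R)$. Its *depth* is the largest number of its members that contain a common point.

An interval is *aligned* if it has the form $\{t\ell,\dots,(t+1)\ell-1\}$, and *dyadic* if, in addition, $\ell$ is a power of two. Let $I(R)$ and $J(R)$ be the smallest dyadic intervals containing $X_R$ and $Y_R$. Then $X_R$ contains the two middle points of $I(R)$, and $Y_R$ contains those of $J(R)$. The pair $(I(R),J(R))$ is the *cell* of $R$.

The rounding has two components, proved in Sections 4 and 5.

**Lemma 2 (Heavy).** *In polynomial time, we can classify the rectangles as heavy or light so that the light rectangles of each cell have mass at most $8\tau$. We can also sample, in polynomial time, a colorful set of depth at most $24q^2$ that contains each heavy $R$ with probability at least $x(R)/96$.*

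**Lemma 3 (Spread).** *Let $\mathcal A\subseteq\mathcal R$ satisfy $x(\{R\in\mathcal A\cap B: I(R)=I\})\le 8/q$ for every bag $B$ and every dyadic interval $I$. In polynomial time, we can sample a colorful set of depth at most $36q^2$ that contains each $R\in\mathcal A$ with probability at least $x(R)/144$. The same holds with $J(R)$ in place of $I(R)$.*

Together they remove the bag constraints.

**Lemma 4.** *In polynomial time, we can sample a colorful set of depth at most $36q^2$ that contains each $R\in\mathcal R$ with probability at least $x(R)/432$.*

*Proof.* Call $I$ *popular* for a bag $B$ if the light rectangles $R\in B$ with $I(R)=I$ have mass more than $1/q$. Each bag has fewer than $q$ popular intervals. Let $\mathcal A_1$ consist of the light rectangles $R$ for which $I(R)$ is not popular for the bag of $R$, and let $\mathcal A_2$ consist of the other light rectangles.

Lemma 3 applies to $\mathcal A_1$. For a bag $B$ and an interval $J$, the rectangles of $\mathcal A_2\cap B$ with $J(R)=J$ lie in fewer than $q$ cells, so their mass is at most $8\tau q=8/q$. Hence the second form of Lemma 3 applies to $\mathcal A_2$. We run one of the three samplers, for the heavy rectangles, for $\mathcal A_1$ or for $\mathcal A_2$, chosen uniformly at random. □

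Chalermsook and Walczak [8] proved that rectangles of depth at most $\omega$, where $\omega\ge2$, can be partitioned into $O(\omega\log\omega)$ independent sets in polynomial time. We apply this to the set from Lemma 4 and return the most profitable part.

**Theorem 2.** *There is a randomized polynomial time algorithm for `BagMWISR` whose expected profit is within a factor $O(\log^{2/3}n\cdot\log\log n)$ of the LP optimum. In particular, $\Gamma(n)=(\log n)^{2/3\pm o(1)}$.*

On a family of depth $\omega$, the uniform value $1/\omega$ satisfies the point constraints. So Lemma 4 also shows that $\Gamma(n)$ is at most $O(\log^{2/3}n)$ times the gap without bags. The constant bound reported in [15] thus removes the factor $\log\log n$ from our bound on $\Gamma(n)$. None of our theorems relies on it.

For `BagUFP`, Bonsma et al. [6] associate a rectangle with each job instance so that two properties hold. Instances with non-overlapping rectangles respect the capacities. Conversely, any set of large instances that respects the capacities splits into four sets with non-overlapping rectangles. The remaining instances admit a $9$-approximation [7, Lemma 1]. A ratio $\rho$ for `BagMWISR` therefore gives the ratio $9+4\rho$ for `BagUFP`.

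**Corollary 1.** *`BagUFP` with $n$ job instances has a randomized polynomial time $O(\log^{2/3}n\cdot\log\log n)$-approximation.*

Our last result concerns the earlier techniques. For $\kappa\geq1$, a family is *sequentially $\kappa$-independent* if it can be ordered so that no rectangle meets $\kappa+1$ pairwise disjoint later ones. The local ratio method has guarantee $O(\kappa)$ on such a family. When the input is split into classes and the best solution is kept, the guarantees of the classes add up.

**Theorem 3.** *Each of the following holds for infinitely many $n$.*

*(a) There are $n$ rectangles such that every partition into classes, with the $i$th class sequentially $\kappa_i$-independent, has $\sum_i\kappa_i=\Omega(\log n)$.*

*(b) There are $n$ rectangles and a convex combination $x$ of independent sets with the following property. If each $R$ is sampled independently with probability $x(R)$, the largest independent set of the sample has expected size $O(\log\log n/\log n)\cdot\sum_Rx(R)$.*

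Part (b) says that no contention resolution scheme [10] for rectangles improves asymptotically on the ratio of [9]. The theorem is proved in Section 3.3.

## 3 The Lower Bound

The construction has two stages. We first tile a square so that every colorful set of tiles has large projections on both axes. We then superimpose many levels of copies of this tiling, arranged so that the smaller projection of each copy is charged to a single common budget. Superimposed partitions into rectangles of equal area are familiar from lower bounds for $\epsilon$-nets [12].

### 3.1 Construction

**The Tiling:** Let $N=q^{q+1}$. Divide $[N]^2$ into square *blocks* of side $q^q$, indexed by $(a,b)\in[q]^2$. Block $(a,b)$ has *type* $(a+b)\bmod q$. Every vertical strip of blocks, and every horizontal strip, contains each type once.

Partition a block of type $i$ into *tiles* of width $q^i$ and height $q^{q-1-i}$. Also partition it into regions of width $q^{i+1}$ and height $q^{q-i}$. All sides are aligned intervals. The $q^2$ tiles of a region form a bag. A region has area $N$, so there are $N$ bags in all.

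**The Product:** This stage applies to any partition $\mathcal T$ of a grid $[N]^2$ into rectangular tiles and to any integer $k\ge1$. Write the points of $[N^k]^2$ as
$$\Big(\sum_{j=1}^k\xi_jN^{k-j},\ \sum_{j=1}^k\eta_jN^{j-1}\Big),\qquad \xi_j,\eta_j\in[N].$$
Note that the digits run in opposite orders on the two axes.

A *context of level $j$* is a choice $c$ of values for $\xi_1,\dots,\xi_{j-1}$ and $\eta_{j+1},\dots,\eta_k$. For such a context and a tile $T\in\mathcal T$, let $R(c,T)$ be the set of points that agree with $c$ and satisfy $(\xi_j,\eta_j)\in T$. On each axis, this fixes the leading digits, restricts the next digit to an interval, and leaves the others free. So $R(c,T)$ is a rectangle, and we say that it has level $j$.

Let $\mathcal T^k$ be the family of all these rectangles. Each level has $N^{k-1}$ contexts, and its rectangles partition $[N^k]^2$. Hence $x\equiv1/k$ is the average of $k$ independent sets.

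**The Input:** We take $\mathcal T^k$ for the above tiling, with $k=q^2$ and unit profits. For each context $c$ and each bag $B$ of the tiling, the set $\{R(c,T):T\in B\}$ is a bag.

### 3.2 Analysis

For a set $\mathcal U$ of tiles, let $w(\mathcal U)$ be the smaller of the number of columns and the number of rows of $[N]^2$ that meet a tile of $\mathcal U$.

**Lemma 5.** *In the tiling of Section 3.1, every colorful set $\mathcal U$ satisfies $|\mathcal U|\le2w(\mathcal U)$.*

*Proof.* Fix a vertical strip of blocks. Let $t_i$ be the number of tiles of $\mathcal U$ in its block of type $i$, and let $A_i$ be the set of columns that these tiles meet. Put $A=\bigcup_iA_i$ and $A_{>i}=\bigcup_{j>i}A_j$.

Let $A_i^+$ be the union of the aligned intervals of length $q^{i+1}$ that meet $A_i$. Over each such interval, the block of type $i$ has $q^i$ bags. Since $\mathcal U$ is colorful, $t_i\le|A_i^+|/q$.

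Each of these intervals is either contained in $A_{>i}$ or disjoint from it, because $A_{>i}$ is a union of aligned intervals of length $q^{i+1}$. Those of the first kind have total length at most $|A|$. Each one of the second kind contains at least $q^i$ columns of $A_i\setminus A_{>i}$. Therefore
$$t_i\le |A|/q+|A_i\setminus A_{>i}| .$$
Summing over the $q$ types gives $\sum_it_i\le2|A|$. Summing over the strips shows that $\mathcal U$ meets at least $|\mathcal U|/2$ columns. The same argument, with horizontal strips and with $q-1-i$ in place of $i$, applies to the rows. □

**Lemma 6.** *Let $\mathcal T$ be any partition of $[N]^2$ into rectangular tiles, and let $S\subseteq\mathcal T^k$ be independent. Put $S_c=\{T:R(c,T)\in S\}$. Then $\sum_cw(S_c)\le N^k$, where $c$ ranges over the contexts of all levels.*

*Proof.* For $0\le j\le k$, a *$j$-box* is the set of points with prescribed digits $\xi_1,\dots,\xi_j,\eta_{j+1},\dots,\eta_k$. It is *blocked* if it meets a rectangle of $S$ of level at most $j$. Let $b_j$ be the number of blocked $j$-boxes. Then $b_0=0$ and $b_k\le N^k$.

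Fix a context $c$ of level $j$. It extends to $N$ different $(j-1)$-boxes $(c,\eta_j)$ and to $N$ different $j$-boxes $(c,\xi_j)$. We claim that the blocked boxes of the second kind outnumber those of the first kind by at least $w(S_c)$.

Suppose first that no box $(c,\eta_j)$ is blocked. The box $(c,\xi_j)$ is blocked whenever column $\xi_j$ meets a tile of $S_c$, so the claim holds.

Now suppose that some box $(c,\eta_j)$ is blocked. It contains a point of a rectangle $R\in S$ of level less than $j$. Membership in $R$ does not depend on the digit $\xi_j$, so we may change this digit of the point freely. This has two consequences. First, all $N$ boxes $(c,\xi_j)$ are blocked. Second, row $\eta_j$ meets no tile $T\in S_c$, since otherwise a suitable $\xi_j$ would give a point of $R\cap R(c,T)$. The second consequence holds for every blocked box $(c,\eta_j)$, so there are at most $N-w(S_c)$ of them. The claim follows.

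Every $(j-1)$-box and every $j$-box extends exactly one context of level $j$. Thus $b_j-b_{j-1}$ is at least the sum of $w(S_c)$ over these contexts. Summing over $j$ proves the lemma. □

*Proof of Lemma 1.* The input has $kN^{k-1}\cdot N=kN^k$ bags, each with $k=q^2$ rectangles. So it has $k^2N^k=q^{q^3+q^2+4}$ rectangles. The vector $x\equiv1/k$ is feasible and has value $kN^k$. If $S$ is colorful and independent, Lemmas 5 and 6 give
$$|S|=\sum_c|S_c|\le2\sum_cw(S_c)\le2N^k .$$
The ratio is at least $k/2=q^2/2$. □

### 3.3 The Earlier Techniques

Both parts of Theorem 3 use $\mathcal T^k$, where $\mathcal T$ is now the partition of $[N]^2$ into single points. This family has $n=kN^{k+1}$ rectangles.

*Proof of (a).* Take $N=2$, so that $k=\Theta(\log n)$. A rectangle of level $j$ fixes the digits $\xi_1,\dots,\xi_j,\eta_j,\dots,\eta_k$. If rectangles of levels $i$ and $j$ meet, their intersection is therefore a $2^{-|i-j|}$ fraction of each.

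Consider a sequentially $\kappa$-independent class, and let $\delta$ be the number of its members that contain a uniformly random point. Each member meets at most $\kappa$ later members of any other level, and none of its own level. Charging each intersecting pair to its earlier member gives
$$\mathbb E\binom{\delta}{2}\le 2\kappa\sum_{d\ge1}2^{-d}\cdot\mathbb E\delta=2\kappa\,\mathbb E\delta .$$
Since $\mathbb E[\delta^2]\ge(\mathbb E\delta)^2$, it follows that $\mathbb E\delta\le4\kappa+1\le5\kappa$. Every point lies in exactly $k$ rectangles, so summing over the classes gives $\sum_i\kappa_i\ge k/5$. □

*Proof of (b).* Take $N=k^2$, so that $k=\Theta(\log n/\log\log n)$. The vector $x\equiv1/k$ has total mass $k^2N^k$.

Fix a context and a row or column of its copy of $[N]^2$. The number $Z$ of sampled tiles on this line has mean $k$ and variance at most $k$. Call $\max(Z-2k,0)$ the *excess* of the line. It is at most $(Z-k)^2/(4k)$, so its expectation is at most $1/4$. There are $2kN^k$ lines over all contexts, so the expected total excess is at most $kN^k/2$.

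Let $S$ be an independent subset of the sample. Each $S_c$ is covered by $w(S_c)$ lines, so $|S_c|$ is at most $2k\,w(S_c)$ plus the total excess in $c$. By Lemma 6, the expected maximum of $|S|$ is at most $\frac52kN^k$. This is a $\frac{5}{2k}$ fraction of the total mass. □

## 4 Heavy Rectangles

In this section we prove Lemma 2. The distinction between corner intersections and crossings goes back to Asplund and Grünbaum [4], and the removal of corner intersections by sampling follows [9]. Grouping rectangles by the cliques that cross them is an idea used in [8]. What we add is a potential that increases by one across almost every crossing, once a small mass has been set aside in each cell.

### 4.1 Algorithm

Cut every rectangle $R$ along the middles of $I(R)$ and $J(R)$ into four non-empty *quarters*, each carrying the mass $x(R)$. We describe the treatment of the upper right quarters. The other three families are treated in the same way after reflecting the grid.

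Let $\mathcal P$ be the family of upper right quarters. For the quarter $P=X_P\times Y_P$ of $R$, let $I_P$ be the right half of $I(R)$ and let $J_P$ be the upper half of $J(R)$. Then $X_P$ and $Y_P$ are *initial segments* of the dyadic intervals $I_P$ and $J_P$. The pair $(I_P,J_P)$ determines the cell of $R$, and conversely. The members of $\mathcal P$ containing any one point have mass at most one.

Write $P\prec Q$ if
$$I_Q\subsetneq I_P,\qquad X_Q\subsetneq X_P,\qquad J_P\subsetneq J_Q,\qquad Y_P\subsetneq Y_Q .$$
For $P\in\mathcal P$, a dyadic interval $I$ and a row $\eta$, define
$$
\begin{aligned}
f(P)&=\max_{\eta\in Y_P}\ x(\{Q\in\mathcal P: X_Q\supseteq X_P,\ \eta\in Y_Q\}),\\
f'(P)&=\max_{\xi\in X_P}\ x(\{Q\in\mathcal P: Y_Q\supseteq Y_P,\ \xi\in X_Q\}),\\
g_I(\eta)&=x(\{Q\in\mathcal P: I_Q\supsetneq I,\ X_Q\supseteq I,\ \eta\in Y_Q\}),\\
g(P)&=\max_{\eta\in Y_P}\ g_{I_P}(\eta).
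\end{aligned}
$$
Each set appearing here has a common point, so all these values lie in $[0,1]$.

**Classification:** For a pair $(I,J)$, let $G=\max_{\eta\in J}g_I(\eta)$, and let $\eta^*$ be the lowest row of $J$ with $g_I(\eta^*)>G-\tau$. Let $\mathcal C$ consist of the quarters $P$ with $(I_P,J_P)=(I,J)$ and $\eta^*\in Y_P$. A quarter $P\in\mathcal C$ is *exposed* if
$$x(\{Q\in\mathcal C:X_Q\supseteq X_P\})<2\tau .$$
No other quarter is exposed. A rectangle is *light* if at least one of its four quarters is exposed, and *heavy* otherwise.

The sets $X_P$ for $P\in\mathcal C$ are nested. Applying the definition to a narrowest exposed quarter shows that the exposed members of $\mathcal C$ have mass less than $2\tau$. So the light rectangles of each cell have mass at most $8\tau$.

**Conflict Lists:** The list of a quarter $P$ consists of the other members $Q\in\mathcal P$ of the following types.

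- Type 1: $Q$ contains a corner of $P$.
- Type 2: $P\prec Q$, $\ \max X_P\in I_Q$, $\ \log(|I_P|/|I_Q|)<q^2$, and $f(Q)\le f(P)+\tau$.
- Type 3: $Q\prec P$, $\ \max Y_P\in J_Q$, $\ \log(|J_P|/|J_Q|)<q^2$, and $f'(Q)\le f'(P)+\tau$.

The list of a rectangle consists of the rectangles whose quarters occur in the lists of its own four quarters.

**Sampling:** Each bag independently picks at most one rectangle, choosing a heavy member $R$ with probability $x(R)/48$. We output every picked rectangle whose list contains no picked rectangle.

### 4.2 Analysis

**Lemma 7.** *The list of a quarter $P$ has mass at most $6$.*

*Proof.* Type 1 contributes at most $4$.

For Type 2, the interval $I_Q$ is determined by its length, because it contains $\max X_P$. So there are fewer than $q^2$ choices for it. Fix one choice, let $\mathcal Q$ be the corresponding set of Type 2 quarters, and let $Q_0$ be a narrowest member of $\mathcal Q$.

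Let $\eta\in Y_P$ be a row attaining $f(P)$. All members of $\mathcal Q$ contain $X_{Q_0}\times\{\eta\}$, and so do all the quarters counted in $f(P)$. These two sets are disjoint, since $X_Q\subsetneq X_P$ for $Q\in\mathcal Q$. Hence $f(Q_0)\ge f(P)+x(\mathcal Q)$, which gives $x(\mathcal Q)\le\tau$.

Type 2 thus contributes at most $q^2\tau=1$. Exchanging the axes gives the same bound for Type 3. □

The list of a rectangle therefore has mass at most $24$. Given that $R$ is picked, any other $R'$ is picked with probability at most $x(R')/48$. By the union bound, a heavy $R$ is output with probability at least $x(R)/96$. The output is colorful, so it remains to bound its depth.

**Lemma 8.** *If two members of $\mathcal P$ intersect, then one contains a corner of the other, or they are comparable under $\prec$.*

*Proof.* Call them $P$ and $Q$. The intervals $I_P,I_Q$ are nested, and so are $J_P,J_Q$. If $I_Q\subseteq I_P$, then $\min X_Q\in X_P$, because $X_P$ is an initial segment of $I_P$ that meets $I_Q$. The same holds on the other axis. If the inclusions go the same way on both axes, one quarter thus contains the lower left corner of the other.

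Otherwise, we may assume that $I_Q\subsetneq I_P$ and $J_P\subsetneq J_Q$. Then $\min X_Q\in X_P$ and $\min Y_P\in Y_Q$. If $\max X_P\le\max X_Q$, the lower right corner of $P$ lies in $Q$. If $\max Y_Q\le\max Y_P$, the upper left corner of $Q$ lies in $P$. In the remaining case, $P\prec Q$. □

Suppose that $P\prec Q$. Then $g_{I_Q}\ge g_{I_P}$ on every row, and the definitions give
$$f(P)\le f(Q),\qquad f'(P)\ge f'(Q),\qquad g(P)\le g(Q).\tag{1}$$
The next lemma is the reason for setting the exposed quarters aside.

**Lemma 9.** *Suppose that $P\prec Q$, that $P$ is not exposed, and that $I_Q\subseteq X_P$ and $J_P\subseteq Y_Q$. Then $g(Q)\ge g(P)+\tau$.*

*Proof.* Let $G$, $\eta^*$ and $\mathcal C$ be those of the pair $(I_P,J_P)$. Since $J_P\subseteq Y_Q$, we have $g(Q)\ge G\ge g(P)$.

If $\eta^*\notin Y_P$, then all rows of $Y_P$ lie below $\eta^*$. So $g(P)\le G-\tau$, and we are done.

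If $\eta^*\in Y_P$, the quarters $P'\in\mathcal C$ with $X_{P'}\supseteq X_P$ have mass at least $2\tau$. They are counted in $g_{I_Q}(\eta^*)$, because $I_Q\subseteq X_P$, but they are not counted in $g_{I_P}(\eta^*)$. Therefore
$$g(Q)\ge g_{I_P}(\eta^*)+2\tau>G+\tau\ge g(P)+\tau .\qquad\square$$

Define the potential
$$\Phi(P)=\frac{f(P)-f'(P)+g(P)}{\tau}+\tau\log\frac{|J_P|}{|I_P|}.$$
Since $\tau D\le q$, it lies between $-q^2-q$ and $2q^2+q$. So $\lfloor\Phi\rfloor$ takes at most $3q^2+2q+1\le6q^2$ values.

**Lemma 10.** *If two unexposed members of $\mathcal P$ intersect and have the same value of $\lfloor\Phi\rfloor$, then one is in the list of the other.*

*Proof.* Corner intersections are covered by Type 1. By Lemma 8, we may thus name the quarters so that $P\prec Q$. The difference $\Phi(Q)-\Phi(P)$ is less than one, and it is the sum of the five terms
$$\frac{f(Q)-f(P)}\tau,\quad\frac{f'(P)-f'(Q)}\tau,\quad\frac{g(Q)-g(P)}\tau,\quad\tau\log\frac{|I_P|}{|I_Q|},\quad\tau\log\frac{|J_Q|}{|J_P|}.$$
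All five are non-negative, by (1) and the definition of $\prec$. So each is less than one.

Lemma 9 now shows that $I_Q\not\subseteq X_P$ or $J_P\not\subseteq Y_Q$. In the first case, $X_P$ contains the first point of $I_Q$ but not all of $I_Q$. Hence $\max X_P\in I_Q$, and $Q$ is of Type 2 for $P$. In the second case, we similarly get $\max Y_Q\in J_P$, and $P$ is of Type 3 for $Q$. □

No output rectangle is in the list of another. By Lemma 10, each point lies in the upper right quarters of at most $6q^2$ output rectangles. The same holds for the other three families, so the output has depth at most $24q^2$. This proves Lemma 2.

## 5 Light Rectangles

In this section we prove Lemma 3, for the intervals $I(R)$. The other form follows by exchanging the axes. In view of Theorem 3(b), we correlate the choices of different bags. They all draw their rectangles from the same sparse random set of dyadic intervals.

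### 5.1 Algorithm

For $R\in\mathcal A$, let $M(R)$ consist of the other rectangles $R'\in\mathcal A$ with $I(R')=I(R)$ and $\min Y_R\in Y_{R'}$. They all contain the middle points of $I(R)$ on the row $\min Y_R$, so $x(M(R))\le1$. For a point $z\in R$, let $M(R,z)$ be the set of members of $M(R)$ that contain $z$.

**Sampling Phase:** *Mark* each dyadic interval independently with probability $1/q$. Then *pick* each $R\in\mathcal A$ whose interval $I(R)$ is marked, independently, with probability $q\,x(R)/36$. This is a valid probability, since $x(R)\le8/q$.

**Deletion Phase:** We output every picked rectangle $R$ for which none of the following events occurs.

1. Another rectangle in the bag of $R$ is picked.
2. More than $4q^2$ marked intervals properly contain $I(R)$.
3. For some $z\in R$, more than $q^2x(M(R,z))+6$ members of $M(R,z)$ are picked.

The output is colorful. The grid has $O(n^2)$ points, so the procedure runs in polynomial time.

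### 5.2 Analysis

**Lemma 11.** *Each $R\in\mathcal A$ is output with probability at least $x(R)/144$.*

*Proof.* The rectangle $R$ is picked with probability $x(R)/36$. We condition on this and show that each of the three events has probability at most $1/4$. Under the conditioning, the other rectangles $R'$ with $I(R')=I(R)$ are picked independently, with probabilities $q\,x(R')/36$. Any remaining $R'$ is picked with probability $x(R')/36$.

By the hypothesis on $\mathcal A$, the first event has probability at most $\frac q{36}\cdot\frac8q+\frac1{36}=\frac14$.

The expected number of marked intervals properly containing $I(R)$ is at most $D/q\le q^2$. Markov's inequality bounds the second event.

For the third event, order $M(R)$ in three ways: by decreasing right end, by increasing left end, and by decreasing top. Let $z=(\xi,\eta)\in R$. The members of $M(R)$ that meet column $\xi$ form a prefix of the first or the second order, according to the half of $I(R)$ that contains $\xi$. Those that meet row $\eta$ form a prefix of the third order. So $M(R,z)$ is the intersection of two prefixes.

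For each order and each $j\in\{1,\dots,q^2\}$, call the longest prefix of mass at most $j\tau$ *canonical*. Every prefix is contained in a canonical one whose mass is larger by at most $\tau$. Intersecting the canonical prefixes of the first two orders with those of the third gives a fixed collection of at most $2q^4$ sets. For every $z\in R$, some set $Z$ in this collection satisfies
$$M(R,z)\subseteq Z,\qquad x(Z)\le x(M(R,z))+2\tau .\tag{2}$$

Fix a set $Z$ in the collection. Its expected number of picked members is $\mu=q\,x(Z)/36$. With $m=\lceil q^2x(Z)\rceil+4$, the probability that at least $m$ members are picked is at most
$$\frac{\mu^m}{m!}\le\Big(\frac{e\mu}m\Big)^m\le\Big(\frac1{13q}\Big)^4 .$$
Hence, except with probability at most $2/13^4$, every $Z$ has at most $q^2x(Z)+4$ picked members. In that case, (2) rules out the third event. □

**Lemma 12.** *The output has depth at most $36q^2$.*

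*Proof.* Fix a point $z$, and group the output rectangles containing $z$ by their interval $I(R)$. These intervals are marked and nested. The second event does not occur for a rectangle with the smallest of them, so there are at most $4q^2+1$ groups.

In each group, choose a rectangle $R$ whose bottom row is highest. Every other member of the group belongs to $M(R,z)$. The third event does not occur for $R$, so the group has at most $q^2x(M(R,z))+7$ members.

The sets $M(R,z)$ of different groups are disjoint, and all their members contain $z$. Their total mass is therefore at most one. So $z$ lies in at most $q^2+7(4q^2+1)\le36q^2$ output rectangles. □

Lemmas 11 and 12 prove Lemma 3, and with it Theorem 2.
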